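# A Short Proof of Mendelson's Lower Bound for Empirical Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mendelson showed that when two functions in a class tie for the smallest risk and have different losses, a small shift of the target forces on empirical minimization an excess risk of order $1/\sqrt{k}$, with probability at least $1/12$. We give a short, self-contained proof of this theorem in its full generality and with explicit constants. The geometric part reduces to one triangle inequality, and the probabilistic part to a comparison of two expectations. No limit theorem or Gaussian comparison theorem is used, and the norm need not be smooth.**

***Index Terms*—Empirical minimization, excess risk, function learning, lower bounds, uniform convexity.**

## I. Introduction

This note gives an elementary proof of the main theorem of Mendelson [8], which limits the accuracy of empirical minimization on noiseless data.

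The setting is as follows. We are given a class $F$ of functions on a probability space $(\Omega,\mu)$ and a loss $\ell$. An unknown target $T$ is observed at independent points $X_1,\dots,X_k$ with law $\mu$, and *empirical minimization* returns some $\hat f\in F$ at which $\sum_{i=1}^k\ell(f(X_i),T(X_i))$ is smallest. Writing $R_T(f)=\mathbb E\ell(f,T)$ for the risk, one judges the outcome by the *excess risk*

$$R_T(\hat f)-\inf_{f\in F}R_T(f),$$

a nonnegative function of the sample.

For noisy targets and the squared loss, Lee, Bartlett and Williamson [6] found that a tie between risk minimizers prevents every algorithm from achieving a uniform rate better than $1/\sqrt k$. Mendelson [8] proved a noiseless counterpart for empirical minimization, valid for losses associated with a uniformly convex norm. He also showed that faster rates are available away from ties [9]. His lower bound is [8, Th. 3.10], and it appears below, under weaker hypotheses, as Theorem 3.5. For the $p$-loss it has the following consequence.

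*Theorem 1.1 ([8]):* Let $2\le p<\infty$ and $\ell(x,y)=|x-y|^p$. Let $F$ be a $\mu$-Donsker class of functions bounded by $1$, and let $\mathcal T\supset F$ be a convex set of functions bounded by $M\ge1$. Suppose that some $T\in\mathcal T$ has two best approximations $f_*,f_1\in F$ in $L_p(\mu)$ whose losses $\ell(f_*,T)$ and $\ell(f_1,T)$ are not almost surely equal. Then there are $c>0$ and $k'$, depending on $p$, $F$, $M$ and $T$, such that for all $k\ge k'$

$$\sup_{T'\in\mathcal T}\ \mathbb E\Big(R_{T'}(\hat f)-\inf_{f\in F}R_{T'}(f)\Big)\ge\frac c{\sqrt k},$$

where $\hat f$ is computed from the target $T'$.

The requirement that the two losses differ is a standing hypothesis of [8, Sec. II-A]. It is missing from the wording of [8, Th. 1.2], but it cannot be dropped (see Remark 3.7).

The proof in [8] moves $T$ a fraction $\lambda\sim1/\sqrt k$ of the way towards $f_*$ and studies the excess loss class of the moving target. It localizes that class by differentiating the norm and estimating a supporting functional. It controls the localized class by symmetrization and Slepian's lemma. Finally, it estimates three moments of the excess loss of $f_1$ uniformly in $\lambda$ and applies the Berry–Esseen theorem.

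The simplest earlier argument known to us is that of Lecué and Mendelson [4], written for bounded functions and the squared loss. They evaluate the competitors of $f_*$ at the unshifted target, where the central limit theorem applies. They also obtain a constant that reflects the size of the set of minimizers, a refinement we do not pursue. Their proof still works with localized classes that depend on $\lambda$, and it imports both the geometric estimate and the oscillation estimate from [8].

We keep Mendelson's shifted target and simplify its analysis in three ways.

1) The geometric estimate follows from a linear identity and the triangle inequality. Derivatives and duality disappear, and so do the assumptions that the norm is smooth and that its modulus of convexity has power type.

2) The passage to the unshifted target, used in [4] for the competitors, is applied to the empirical minimizer itself. The only subclass of $F$ that enters is one fixed ball.

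3) The two tail estimates of [4] and [8] are replaced by one comparison of expectations. A short moment computation then takes the place of normal approximation.

The resulting proof of Theorem 3.5 quotes nothing beyond Taylor's formula and the inequalities of Jensen and Cauchy–Schwarz. The classical devices behind each lemma are credited where they occur.

As for notation, $X$ is a point with law $\mu$, $P_kh=k^{-1}\sum_{i=1}^kh(X_i)$, and $s_+=\max\{s,0\}$. The variables $g,g_1,g_2,\dots$ are standard Gaussian, independent of each other and of all the sample points. As usual, suprema over subsets of $F$ are taken to be measurable.

## II. Preliminaries

Let $(E,\|\cdot\|)$ be a normed space of functions on $(\Omega,\mu)$ that contains $F$ and $T$.

*Definition 2.1:* The modulus of convexity of $E$ is

$$\delta_E(\varepsilon)=\inf\Big\{1-\tfrac12\|x+y\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge\varepsilon\Big\}.$$

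The space is *uniformly convex* when $\delta_E(\varepsilon)>0$ for all $0<\varepsilon<2$.

We make two assumptions throughout. The first links the loss to the norm.

*Assumption 2.1:* There is a convex, strictly increasing $\phi:\mathbb R_+\to\mathbb R_+$ such that $\mathbb E\ell(f,h)=\phi(\|f-h\|)$ for $f,h\in E$. Moreover, $\ell$ is nonnegative, and it is $L$-Lipschitz in each variable on $I\times I$, where $I$ is an interval containing the values of $T$ and of all the functions in $F$.

In [8] one has $I=\mathbb R$, and $\phi$ is also differentiable. The second assumption describes the tie, as in [8, Sec. II-A].

*Assumption 2.2:* The functions $f_*$ and $f_1$ both minimize $R_T$ in $F$. With $\mathcal L_f=\ell(f,T)-\ell(f_*,T)$, one has

$$\Delta=\mathbb E|\mathcal L_{f_1}|>0,\qquad D_3=\sup_{f\in F}\|T-f\|_{L_3(\mu)}<\infty .$$

Put $\rho=\|T-f_*\|$. The numbers $\rho$, $\Delta$ and $D_3$ are among the parameters on which the constants of [8] depend. Note that $\rho>0$, since otherwise $f_1=T=f_*$. By minimality, $\mathbb E\mathcal L_{f_1}=0$ and

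$$\mathbb E\mathcal L_f\ge0,\qquad\|T-f\|\ge\rho\qquad\text{for every }f\in F. \tag{2.1}$$

The shifted targets are $T_\lambda=(1-\lambda)T+\lambda f_*$ for $0\le\lambda\le1$.

### A. Outline of the Argument

Fix a small ball $V$ in $F$ around $f_*$, and take $\lambda=c_1/\sqrt k$. By uniform convexity, every function of $F$ outside $V$ has excess risk at least a constant multiple of $\lambda$ for the target $T_\lambda$. It is therefore enough to show that $\hat f$ leaves $V$ with probability at least $1/12$.

Let $S=-\sqrt k\,P_k\mathcal L_{f_1}$ be the normalized empirical advantage of $f_1$ over $f_*$ at the target $T$. Let $W$ be the largest such advantage among the members of $V$, plus an allowance for the shift of the target. If $\hat f\in V$, then $S\le W$. The mean of $W$ is small when $V$ and $c_1$ are small, whereas the mean of $S_+$ is a fixed fraction of $\|S\|_{L_2}$. Hence $S>W$ with constant probability.

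## III. The Proof in Detail

The only restriction on the size of $F$ is the following condition from [8].

*Definition 3.1:* The class $F$ is *compatible with the norm* if to each $u>0$ there correspond $q>0$ and $k_0$ such that, for all $k\ge k_0$,

$$\mathbb E\sup_{f,h\in F,\ \|f-h\|\le q}\Big|\sum_{i=1}^kg_i(f-h)(X_i)\Big|\le u\sqrt k .$$

The first lemma carries this condition over to the losses. It is standard. We include a proof, which merges the usual arguments for symmetrization [3] and for contraction [5, Ch. 4], [7].

*Lemma 3.2:* If $f_*\in V\subset F$, then

$$\mathbb E\sup_{f\in V}\sum_{i=1}^k\big(-\mathcal L_f(X_i)\big)\le\sqrt{2\pi}\,L\ \mathbb E\sup_{f\in V}\sum_{i=1}^kg_i(f-f_*)(X_i).$$

*Proof:* We exchange the summands one at a time. Condition on the other $k-1$ summands and call their sum $2a(f)$, so that $a(f_*)=0$. It suffices to show that

$$\mathbb E\sup_f\big[2a(f)-\mathcal L_f(X)\big]\le\mathbb E\sup_f\big[2a(f)+\sqrt{2\pi}\,L\,g\,(f-f_*)(X)\big]. \tag{3.1}$$

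All suprema are over $V$. They are nonnegative because $f_*\in V$, so their expectations are well defined.

By (2.1), $a(f)\le\mathbb E\sup_h[a(h)+\mathcal L_h(X)]$ for every $f\in V$. Thus, with $\varepsilon=\operatorname{sgn}g$, the left side of (3.1) is at most

$$\begin{aligned}\mathbb E\sup_{f,h}\big[a(f)+a(h)+(\mathcal L_h-\mathcal L_f)(X)\big]&\le\mathbb E\sup_{f,h}\big[a(f)+a(h)+L\,(h-f)(X)\big]\\&=\mathbb E\sup_f\big[2a(f)+2L\,\varepsilon\,(f-f_*)(X)\big].\end{aligned}$$

The inequality uses $\mathcal L_h-\mathcal L_f\le L|h-f|$, where the absolute value may be dropped because $f$ and $h$ can be interchanged. The equality follows by writing $h-f=(h-f_*)-(f-f_*)$ and splitting the supremum. Since $2\varepsilon=\sqrt{2\pi}\,\mathbb E(g\mid\varepsilon)$, Jensen's inequality gives (3.1). □

Next comes the geometric estimate, which replaces Lemma 3.4 and Corollaries 3.5 and 3.6 of [8]. In qualitative form, the phenomenon goes back to Stechkin [10].

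*Lemma 3.3:* Let $q>0$ and $\delta=\delta_E\big(q/(q+\rho)\big)$. If $f\in F$ and $\|f-f_*\|\ge q$, then for $0\le\lambda\le1$

$$\|T_\lambda-f\|\ge(1-\lambda)\rho+2\lambda\rho\delta .$$

*Proof:* Let $r=\|T-f\|$ and $d=\|f-f_*\|$, so that $\rho\le r\le d+\rho$. The vectors $(T-f)/r$ and $(T-f_*)/r$ lie in the unit ball, at distance $d/r\ge q/(q+\rho)$ from each other. Hence $\|2T-f-f_*\|\le2r(1-\delta)$. Now

$$T_\lambda-f=(1+\lambda)(T-f)-\lambda(2T-f-f_*),$$

and the triangle inequality gives

$$\|T_\lambda-f\|\ge(1+\lambda)r-2\lambda r(1-\delta)=(1-\lambda+2\lambda\delta)r\ge(1-\lambda+2\lambda\delta)\rho .$$

□

### A. The Competing Function

About the competitor $f_1$ we need to know only that the positive part of its advantage has a sizable mean. This follows from the leave-one-out step familiar from Stein's method [1]. A comparison of first and third moments is also used, for Rademacher sums, in [11].

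*Lemma 3.4:* Let $\xi_1,\dots,\xi_k$ be independent and identically distributed, with mean $0$ and variance $\sigma^2>0$. Put $\gamma=\mathbb E|\xi_1|^3/\sigma^3$ and $S=k^{-1/2}\sum_{i=1}^k\xi_i$. If $k\ge7\gamma^2$, then $\mathbb ES_+\ge0.3\,\sigma$.

*Proof:* We may take $\sigma=1$. Let $S'=S-\xi_1/\sqrt k$, which is independent of $\xi_1$ and satisfies $\mathbb E|S'|\le\mathbb E|S|$ by Jensen's inequality. The function $\psi(s)=s|s|$ has the $2$-Lipschitz derivative $2|s|$, so $\big|\psi(s+t)-\psi(s)-2|s|t\big|\le t^2$. Since the $\xi_i$ are exchangeable,

$$\begin{aligned}\mathbb E|S|^3=\sqrt k\,\mathbb E\xi_1\psi(S)&\le\sqrt k\,\mathbb E\xi_1\psi(S')+2\,\mathbb E\xi_1^2|S'|+\frac\gamma{\sqrt k}\\&=2\,\mathbb E|S'|+\frac\gamma{\sqrt k}\le2\,\mathbb E|S|+0.4 .\end{aligned}$$

Taking expectations in $4S^2\le4|S|+|S|^3$ yields $4\le6\,\mathbb E|S|+0.4$. As $S$ is centered, $\mathbb ES_+=\frac12\mathbb E|S|\ge0.3$. □

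We can now state and prove Mendelson's theorem.

*Theorem 3.5:* Let $E$ be uniformly convex, let $F$ be compatible with its norm, and let Assumptions 2.1 and 2.2 hold. Take the $q$ and $k_0$ that correspond to $u=\Delta/(600L)$ in Definition 3.1, and put $\delta=\delta_E\big(q/(q+\rho)\big)$. Define the positive constants

$$c_1=\frac{\Delta}{400LD_3},\qquad c_2=4c_1\delta\,\big(\phi(\rho/2)-\phi(0)\big),\qquad k'=\max\Big\{k_0,\ 7\Big(\frac{2LD_3}{\Delta}\Big)^6\Big\}.$$

If $k\ge k'$ and $\lambda=c_1/\sqrt k$, then with probability at least $1/12$ every minimizer $\hat f$ of $P_k\ell(f,T_\lambda)$ in $F$ satisfies

$$R_{T_\lambda}(\hat f)\ge\inf_{f\in F}R_{T_\lambda}(f)+\frac{c_2}{\sqrt k}.$$

*Proof:* Let $\sigma=\|\mathcal L_{f_1}\|_{L_2}$. Since $|\mathcal L_{f_1}|\le L|f_1-f_*|$,

$$\Delta\le\sigma\le\|\mathcal L_{f_1}\|_{L_3}\le2LD_3. \tag{3.2}$$

In particular, $\lambda\le c_1<1/2$. Set $V=\{f\in F:\|f-f_*\|\le q\}$ and

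$$S=-\sqrt k\,P_k\mathcal L_{f_1},\qquad W=\sqrt k\,\sup_{f\in V}\big(-P_k\mathcal L_f\big)+2Lc_1P_k|T-f_*| .$$

We show that the event $A=\{S>W\}$ has the required properties.

First, $\Pr(A)\ge1/12$. Indeed, (3.2) and Lemma 3.4 give $\mathbb ES_+\ge0.3\sigma$, while Lemma 3.2 gives

$$\mathbb EW\le\sqrt{2\pi}\,Lu+2Lc_1D_3\le0.01\Delta\le0.01\sigma .$$

Since $W\ge0$, we have $S_+\le W+|S|\mathbf 1_A$. Since $\mathbb ES^2=\sigma^2$, the Cauchy–Schwarz inequality, used as in the Paley–Zygmund argument, gives

$$0.3\sigma\le0.01\sigma+\sigma\sqrt{\Pr(A)} .$$

Thus $\Pr(A)\ge0.29^2>1/12$.

Second, $\hat f\notin V$ on $A$. Replacing $T_\lambda$ by $T$ changes the empirical risk of any $f\in F$ by at most $L\lambda P_k|T-f_*|$. Therefore $P_k\ell(\hat f,T_\lambda)\le P_k\ell(f_1,T_\lambda)$ implies

$$-P_k\mathcal L_{f_1}\le-P_k\mathcal L_{\hat f}+2L\lambda P_k|T-f_*| .$$

If $\hat f$ were in $V$, multiplying by $\sqrt k$ would give $S\le W$.

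Finally, suppose that $\hat f\notin V$. We have $\|T_\lambda-f_*\|=(1-\lambda)\rho\ge\rho/2$, and the chord slopes of the convex function $\phi$ are nondecreasing. By Lemma 3.3,

$$\begin{aligned}R_{T_\lambda}(\hat f)-R_{T_\lambda}(f_*)&\ge\phi\big((1-\lambda)\rho+2\lambda\rho\delta\big)-\phi\big((1-\lambda)\rho\big)\\&\ge\frac{\phi(\rho/2)-\phi(0)}{\rho/2}\cdot2\lambda\rho\delta=\frac{c_2}{\sqrt k}.\end{aligned}$$

□

This contains [8, Th. 3.10]. The targets and the probability are the same, and the constants depend only on parameters allowed there. The cutoff $\lambda'$ in the choice $\lambda_k=\min\{\lambda',c_1/\sqrt k\}$ of [8] may be taken to be $1/2$, and it is then never active.

*Proof of Theorem 1.1:* We check the hypotheses of Theorem 3.5 for $E=L_p(\mu)$, using the same two classical facts as [8]. The space $L_p(\mu)$ is uniformly convex [2]. A uniformly bounded $\mu$-Donsker class satisfies Definition 3.1 for the $L_2(\mu)$ norm, by a theorem of Giné and Zinn (see [5, Th. 14.6]). It therefore does so for the larger $L_p(\mu)$ norm.

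Assumptions 2.1 and 2.2 hold with $\phi(t)=t^p$, $I=[-M,M]$, $L=p(2M)^{p-1}$ and $D_3\le2M$. By convexity, $T_\lambda\in\mathcal T$. The excess risk is nonnegative, so the claim follows with $c=c_2/12$. □

*Remark 3.6:* If $k'$ may depend on the law of $\mathcal L_{f_1}$, the ordinary central limit theorem can replace Lemma 3.4, and the probability improves. Given $0<\tau<1$, choose $u$ and $c_1$ so small that $\mathbb EW\le\tau^2\sigma$ for $k\ge k_0$. By Markov's inequality, $\Pr(A)\ge\Pr(S>\tau\sigma)-\tau$, and the right side tends to $\Pr(g>\tau)-\tau$. Hence, with other constants, Theorem 3.5 holds with any probability smaller than $1/2$.

*Remark 3.7:* In Theorem 1.1, the two losses must be required to differ, and $c$ must be allowed to depend on $T$. Take $p=2$ and let $F$ consist of the constants $1$ and $-1$. Let $\zeta:\Omega\to\{-1,1\}$ have mean zero, let $0\le\theta\le1$, and let $\mathcal T$ be the convex hull of $F$ and $T=\theta\zeta$. Both members of $F$ are best approximations of $T$, and their losses differ exactly when $\theta>0$.

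Every target in $\mathcal T$ has the form $a+b\zeta$ with $0\le b\le\theta$, and empirical minimization selects the sign of $a+bP_k\zeta$. An error costs $4|a|$ and can occur only if $|a|\le\theta|P_k\zeta|$. So the expected excess risk is at most $4\theta/\sqrt k$ throughout $\mathcal T$. The case $\theta=0$ proves the first assertion, and letting $\theta\to0$ proves the second. Neither point affects [8, Th. 3.10], where $\Delta>0$ is one of the parameters.

## References

[1] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method*. Berlin, Germany: Springer, 2011.

[2] J. A. Clarkson, "Uniformly convex spaces," *Trans. Amer. Math. Soc.*, vol. 40, pp. 396–414, 1936.

[3] E. Giné and J. Zinn, "Some limit theorems for empirical processes," *Ann. Probab.*, vol. 12, no. 4, pp. 929–989, 1984.

[4] G. Lecué and S. Mendelson, "Sharper lower bounds on the performance of the empirical risk minimization algorithm," *Bernoulli*, vol. 16, no. 3, pp. 605–613, 2010.

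[5] M. Ledoux and M. Talagrand, *Probability in Banach Spaces: Isoperimetry and Processes*. New York: Springer-Verlag, 1991.

[6] W. S. Lee, P. L. Bartlett, and R. C. Williamson, "The importance of convexity in learning with squared loss," *IEEE Trans. Inf. Theory*, vol. 44, no. 5, pp. 1974–1980, 1998; correction, vol. 54, 2008.

[7] R. Meir and T. Zhang, "Generalization error bounds for Bayesian mixture algorithms," *J. Mach. Learn. Res.*, vol. 4, pp. 839–860, 2003.

[8] S. Mendelson, "Lower bounds for the empirical minimization algorithm," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, pp. 3797–3803, 2008.

[9] S. Mendelson, "Obtaining fast error rates in nonconvex situations," *J. Complexity*, vol. 24, pp. 380–397, 2008.

[10] S. B. Stechkin, "Approximation properties of sets in normed linear spaces" (in Russian), *Rev. Math. Pures Appl.*, vol. 8, pp. 5–18, 1963.

[11] C. Tang and T. Tkocz, "Szarek and Ball made simple," preprint, arXiv:2610.28384, 2026.
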